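# The Price of Denoising: Latent Capacity of Text Autoencoders via Input Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising adversarial autoencoders (DAAEs) reconstruct a sentence from a perturbed copy through a Gaussian latent code. Their theory assumes a decoder whose log-likelihood is $L$-Lipschitz in the code, but does not say how large $L$ must be. Since perturbations destroy information, one might expect heavier noise to permit a smoother decoder. We show that the requirement is instead set by the entropy of the perturbed sentence. In latent dimension $d$, the Bayes reconstruction loss per word is asymptotically attainable if and only if $\frac d2\log(1+L^2/d)$ reaches that entropy, to leading order in the sentence length. We prove this for word deletion and replacement on independent words, at every noise rate, and for masking on a broad class of dependent texts. The classical Fisher information bound requires only the mutual information between the clean and perturbed sentences, which can be smaller by an arbitrarily large factor. Among these three perturbations of independent words, deletion always needs the least capacity, and replacement by random words saves none.

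## 1 Introduction

Text autoencoders allow sentences to be edited by moving their latent vectors. This works only if the decoder responds gradually to its input. Shen et al. (2020) formalize this requirement by asking that $\log p_G(x|z)$ be $L$-Lipschitz in $z$. Under that constraint, they show in clustered settings that a denoising objective favors encoders that place similar sentences together.

In this work, we ask how smooth the decoder can be if it is to denoise optimally. Let $X$ be a sentence of length $m$ and $Y$ its perturbed version. With a standard Gaussian prior on $\mathbb R^d$, an inequality of Efroimovich (1979) limits the information between the code and the generated sentence to

$$
\mathrm{Cap}(d,L)=\frac d2\log\Big(1+\frac{L^2}{d}\Big).
$$

An optimal denoiser conveys $I(X;Y)$ nats about $X$, and it never has to output $Y$. This suggests that $\mathrm{Cap}\approx I(X;Y)$ should be enough.

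We prove that for the usual text perturbations the threshold is $\mathrm{Cap}\approx H(Y)$. Optimal denoising therefore costs exactly as much as autoencoding the corrupted text itself. The lower bound holds for every encoder and every latent dimension, even if the prior is matched only approximately. The matching construction fits the prior exactly.

Our main tool compares the scores of the latent distribution at two levels of Gaussian smoothing. It shows that when perturbed sentences have well-separated posteriors, the Fisher information of the code given $Y$ is controlled by its Fisher information given $X$. For word deletion, where positions are lost, we establish the required separation through trace reconstruction.

## 2 Related Work

**Denoising.** Denoising autoencoders are due to Vincent et al. (2008), and Creswell & Bharath (2018) combined them with adversarial prior matching. We take the decoder class and the three text perturbations from Shen et al. (2020). Their theorems compare assignments of sentences to fixed latent points at a given $L$. We optimize over encoders and determine which pairs $(d,L)$ suffice.

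**Limits of Smooth Generators.** Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to study Lipschitz generators of multimodal data. Biroli et al. (2026) give a mutual information criterion for the latent rate of variational autoencoders. The closest bound we know is Efroimovich's inequality, extended by Aras et al. (2019), which gives $I(X;Z)\le\mathrm{Cap}$ under the generative model. For near-optimal denoisers, we replace the mutual information by $H(Y)$ and show that the result is sharp.

**Trace Reconstruction.** Holden et al. (2018) recover a random binary string of length $B$ from $\exp(O(\log^{1/3}B))$ copies with insertions and deletions. See Burudgunte et al. (2026) for recent worst-case bounds. We need only a subpolynomial bound for insertions, but over an arbitrary alphabet, so we include a short proof. It adapts the block test of Holden et al. and the generating function method of De et al. (2017) and Nazarov & Peres (2017). We claim no novelty for that step.

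## 3 Methods

Let $X\in\mathcal X$ and $Y\in\mathcal Y$, where $\log|\mathcal X|$ and $\log|\mathcal Y|$ are $O(m)$. Write $P_y$ for the posterior law of $X$ given $Y=y$, and $\gamma$ for the standard Gaussian on $\mathbb R^d$. Logarithms are natural.

**Denoising Objective.** An encoder draws $Z\in\mathbb R^d$ given $Y$, and a decoder assigns probabilities $G(x|z)$. No model has reconstruction loss below the Bayes loss $H(X|Y)$. We measure the excess, together with any mismatch to the prior, by

$$
\Delta=\mathbb E[-\log G(X|Z)]-H(X|Y)+\mathrm{KL}(P_Z\,\|\,\gamma).
$$

A perfect discriminator enforces $P_Z=\gamma$, in which case the last term vanishes.

**Assumption 1.** The encoder may be any conditional distribution $p_E(z|y)$.

**Assumption 2.** The decoder satisfies $|\log G(x|z)-\log G(x|z')|\le L\|z-z'\|$ for all $x,z,z'$.

This is the population version of the setting of Shen et al. (2020). The encoder is stochastic so that discrete inputs can fill the continuous prior. We do not study matchings to a fixed finite sample of latent points.

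**Critical Rate.** A sequence of denoising problems, indexed by $m$, has *critical rate* $R$ if both of the following hold for all sequences $d=d_m\ge2$ and $L=L_m>0$.

1. If $\liminf \mathrm{Cap}/m\ge R$, there are models with $P_Z=\gamma$ and $\Delta=o(m)$.
2. If there are models with $\Delta=o(m)$, then $\liminf\mathrm{Cap}/m\ge R$.

## 4 Latent Space Capacity

### 4.1 A Toy Example

Let $X$ be uniform on $\{\pm1\}^m$, flip each bit with probability $p<1/2$, and take $d=m$. The condition $\mathrm{Cap}\ge I(X;Y)$ asks for $L$ of about $0.69\sqrt m$ when $p=0.2$, and about $0.02\sqrt m$ when $p=0.49$. Theorem 3 below shows that the true threshold is $\sqrt{3m}$ for every such $p$.

It is tempting to explain this by saying that the encoder must retain $Y$. That alone does not constrain the decoder, as continuous noise shows. Let $Y=aX+N$ with $N\sim\gamma$ and $0<a\le1$. Encode each coordinate by $z=\Phi^{-1}(F(y))$, where $F$ and $\Phi$ are the distribution functions of $Y_1$ and $N_1$. Then $Z\sim\gamma$.

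For $y\ge0$ we have $z\ge(y-a)_+$, so

$$
F'(y)\ge\tfrac12\Phi'(y-a)\ge\tfrac12e^{-a^2/2}\Phi'(z).
$$

By symmetry, $dy/dz\le4$ everywhere. Since $|\partial_{y_i}\log P_y(x)|\le2a$, the exact posterior is a decoder with $L=8a\sqrt m$ and $\Delta=0$.

For $a\approx0.025$, this model denoises optimally with $L\approx0.2\sqrt m$. Keeping only the signs of $Y$ gives bit flips with $p=0.49$. Although this discards information, it raises the required constant to about $1.73\sqrt m$.

### 4.2 Theoretical Analysis

We first show that the entropy of the perturbed input is always enough. All proofs are in the appendix.

**Theorem 1.** *Suppose $-\frac1m\log P(Y)\to R$ in probability. If $d\ge2$ and $\liminf\mathrm{Cap}/m\ge R$, there are models with $P_Z=\gamma$ and $\Delta=o(m)$.*

The toy example shows that a converse must use the discreteness of the posteriors. We measure their separation by the Bhattacharyya distance

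$$
D(y,y')=-\log\sum_x\sqrt{P_y(x)P_{y'}(x)},
$$

and define

$$
\begin{aligned}
g(\epsilon)&=\tfrac1m\sup\{H(Y|V):\ X\to Y\to V\text{ is Markov},\ I(X;Y|V)\le\epsilon m\},\\
h(\epsilon)&=\tfrac1m\sup\{H(Y'|Y):\ Y'\text{ has the law of }Y,\ \mathbb E D(Y,Y')\le\epsilon m\}.
\end{aligned}
$$

Thus $g$ measures how much of $Y$ a nearly sufficient summary can forget. The function $h$ measures how many inputs have nearly the same posterior.

**Theorem 2.** *Let $0<2\epsilon\le\tau\le1$ and $0<\kappa\le1$. For any $m,d,L$, if some model has $\Delta\le\kappa^2\epsilon m/5$, then*

$$
H(Y)\le\mathrm{Cap}+3\theta\,(\mathrm{Cap}+m)+g(\tau)\,m,
\qquad
\theta=3\kappa+30\sqrt{\frac{(g(\epsilon)+\epsilon)\,h(\epsilon)}{\epsilon\,\tau}} .
$$

The error terms can be made arbitrarily small when $(g(\epsilon)+\epsilon)h(\epsilon)=o(\epsilon)$. This is easy to check for perturbations that keep words in position.

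**Theorem 3.** *Suppose $Y\in\mathcal W^m$ for a finite alphabet $\mathcal W$, and $D(y,y')$ is at least $a>0$ times the Hamming distance on the support of $Y$. There is $c=c(a,|\mathcal W|)>0$ such that, for all $m,d,L$, all $\delta\in(0,1]$ and all models,*

$$
\mathrm{Cap}\le H(Y)-\delta m\quad\Longrightarrow\quad\Delta\ge c\,\delta^6m .
$$

*Moreover, the following critical rates hold over fixed finite alphabets.*

*(a) If the pairs $(X_i,Y_i)$ are i.i.d., the critical rate is $H(S(Y_1))$, where $S$ merges symbols that induce the same posterior on $X_1$.*

*(b) Let $X$ be a segment of a stationary ergodic process. Suppose that for some fixed $b>0$, no word has conditional probability above $1-b$ given the other words. If words are masked independently with probability $p$, the critical rate is the entropy rate of the masked process.*

The constant $c$ deteriorates as the posteriors approach each other. For bit flips, heavier noise thus weakens our bound on the penalty below the threshold, while the threshold stays fixed.

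We next consider word deletion, the perturbation adopted by Shen et al. (2020). Its posterior sums over all alignments, so $D$ no longer decomposes over positions.

**Theorem 4.** *Let the words of $X$ be i.i.d. from a distribution $\pi$ on a finite vocabulary, and delete each independently with probability $p\in(0,1)$. The critical rate is $(1-p)H(\pi)$.*

The threshold has a closed form, although none is known for the Bayes loss of this problem.

## 5 Comparison of Perturbation Processes

For i.i.d. words and $0<p<1$, Theorems 3 and 4 give the following rates. Here $H_2$ is the binary entropy and $U$ is the uniform distribution on the vocabulary. Under replacement no symbols are merged, because the ratio of posterior to prior has its unique maximum at the observed word.

| Perturbation | Critical rate $R$ |
|---|---|
| None | $H(\pi)$ |
| Deletion | $(1-p)H(\pi)$ |
| Masking | $(1-p)H(\pi)+H_2(p)$ |
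| Replacement from $\pi$ | $H(\pi)$ |
| Replacement from $U$ | $H((1-p)\pi+pU)\ge H(\pi)$ |

*Table 1: Capacity per word needed for optimal denoising, when $\pi$ has full support on at least two words.*

**Choice of Perturbation.** At every fixed $p$, deletion has the strictly smallest rate. Masking pays for the mask pattern, even though the pattern is independent of the sentence. For small $p$, masking needs more capacity than using no noise at all.

**Dimension and Smoothness.** When $d$ is at least proportional to $m$, the critical Lipschitz constant is asymptotic to $\sqrt{d(e^{2Rm/d}-1)}$. A wider latent space lowers it, but never below $\sqrt{2Rm}$.

## 6 Conclusion

We determined the latent dimension and decoder smoothness at which a DAAE can reach the Bayes loss. For deletion, masking and replacement, the answer is governed by the entropy of the perturbed input. Our results concern what a model can represent, and they do not address whether training finds such a model. The exact loss below the threshold remains open, as does word deletion on dependent text.

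# Supplementary Material

## A Proof of Theorem 1

If $R=0$, then $I(X;Y)\le H(Y)=o(m)$, and a decoder that ignores $z$ suffices. Otherwise fix $\delta\in(0,R/4)$. We construct a model with $P_Z=\gamma$ and $\Delta\le6\delta m+o(m)$. Letting $\delta\to0$ slowly then proves the theorem.

We may decrease $L$. We may also decrease $d$, filling unused coordinates with independent Gaussians. When $L^2=O(m)$, reducing $d$ to $m^2$ changes $\mathrm{Cap}$ by $O(1)$. So assume $2\le d\le m^2$ and $\mathrm{Cap}=(R-3\delta)m$. Set

$$
\sigma=e^{-\mathrm{Cap}/d},\qquad\rho=\sqrt{1-\sigma^2},\qquad\text{so that}\qquad L^2\sigma^2=d\rho^2\le2\,\mathrm{Cap}.
$$

Let $T=\{y:|\log P(y)+Rm|\le\delta m\}$. Then $P(T)\to1$ and $|T|\le e^{(R+\delta)m}$. Draw independent codewords $c_y\sim\gamma$, and put $Z^\circ=\rho c_Y+\sigma N$ with an independent $N\sim\gamma$.

**Matching the prior.** We use the soft covering argument (Wyner, 1975; Han & Verdú, 1993). Let $r(c,\cdot)$ be the density of $\mathcal N(\rho c,\sigma^2I)$ relative to $\gamma$. Averaged over codebooks,

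$$
\log r(c_Y,Z^\circ)=\mathrm{Cap}+\tfrac12(\|Z^\circ\|^2-\|N\|^2)
$$

has mean $\mathrm{Cap}$ and variance $d\rho^2=O(m)$.

Given the codebook, $Z^\circ$ has density $\sum_yP(y)r(c_y,z)$, whose mean over codebooks is $1$. The terms with $y\notin T$ or $r>e^{\mathrm{Cap}+\delta m}$ have expected total mass $o(1)$. At each $z$, the remaining sum has variance at most $e^{-(R-\delta)m}e^{\mathrm{Cap}+\delta m}=e^{-\delta m}$. Hence the expected total variation distance between $P_{Z^\circ}$ and $\gamma$ is $o(1)$.

**Lipschitz weights.** Let $\varphi(\alpha)=\alpha-1-\log\alpha\ge0$, and define

$$
S_c=\{\rho c+w:\ w\perp c,\ \|w\|=\sigma\|c\|\},\qquad
u_c(z)=\exp\!\big(-L\,\mathrm{dist}(z,S_c)-d\,\varphi(\|c\|/\sqrt d)\big).
$$

Then $u_c\le1$, and $\log u_c$ is $L$-Lipschitz. Splitting $N$ into its components parallel and orthogonal to $c_Y$ gives

$$
\mathrm{dist}(Z^\circ,S_{c_Y})\le\sigma\big(\|N_\parallel\|+\big|\|N_\perp\|-\|c_Y\|\big|\big),
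$$

which has mean $O(\sigma)$. Also $\mathbb E\varphi(\|c\|/\sqrt d)=O(1/d)$. Therefore

$$
\mathbb E[-\log u_{c_Y}(Z^\circ)]=O(\sqrt m).\tag{1}
$$

Next fix $z\neq0$. Let $\vartheta$ be its angle with $c\sim\gamma$, and let $\alpha=\|c\|/\sqrt d$. Project onto the direction orthogonal to $z$ in the plane spanned by $z$ and $c$. This gives

$$
\mathrm{dist}(z,S_c)\ge\|c\|(\rho\sin\vartheta-\sigma|\cos\vartheta|).
$$

Using $\sigma\sin\vartheta+\rho|\cos\vartheta|\le1$ and then $x-1\ge\log x$, we obtain

$$
L\,\mathrm{dist}(z,S_c)\ge d\alpha\Big(\frac{\sin\vartheta}\sigma-1\Big)\ge d\log\frac{\sin\vartheta}{\sigma}-d\,\varphi(\alpha).
$$

Thus $u_c(z)\le\min(1,\sigma/\sin\vartheta)^d$. Every point of $S_c$ has norm $\|c\|$, so also $u_c(z)\le e^{-L|\|z\|-\|c\||}$. Take the geometric mean of these two bounds with weights $1-1/d$ and $1/d$.

The angle and the norm of $c$ are independent, with densities at most $\sqrt d\sin^{d-2}\vartheta$ and $1$ respectively. Since $\min(1,2d/L)\le3\sqrt d\,\sigma$,

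$$
\mathbb E u_c(z)\le\sqrt d\,\sigma^{d-1}\int_0^\pi\frac{d\vartheta}{\max(\sigma,\sin\vartheta)}\cdot3\sqrt d\,\sigma
\le3\pi d\,(1+\mathrm{Cap})\,e^{-\mathrm{Cap}}.
$$

By continuity this also holds at $z=0$.

**Normalization.** Let $\Sigma(z)=\sum_{y\in T}u_{c_y}(z)$. Its terms are independent and lie in $[0,1]$, and $\mathbb E\Sigma(z)\le e^{4\delta m+o(m)}$. From $\mathbb Ee^{\Sigma(z)}\le e^{2\mathbb E\Sigma(z)}$ we get, for large $m$,

$$
\mathbb P(\Sigma(z)>e^{5\delta m})\le\exp(-e^{4\delta m}).
$$

With probability tending to one, all $c_y$ with $y\in T$ lie in the ball of radius $2m$. Projection onto this ball then cannot decrease $\Sigma$. The ball has a $1/L$-net whose log-cardinality is polynomial in $m$, and $\log\Sigma$ is $L$-Lipschitz. A union bound gives $\sup_z\Sigma(z)\le\frac12e^{6\delta m}$ with probability tending to one.

By Markov's inequality, we can fix a codebook for which this bound holds, the total variation distance is $o(1)$, and the expectation in (1) is $o(m)$. Let $W=e^{-6\delta m}\Sigma\le\frac12$ and

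$$
G(x|z)=e^{-6\delta m}\sum_{y\in T}u_{c_y}(z)P_y(x)+\frac{1-W(z)}{|\mathcal X|}.
$$

Almost everywhere, $\|\nabla W\|\le LW\le L(1-W)$. Each nonzero summand therefore has an $L$-Lipschitz logarithm, and so does $G$.

Finally, generate $Z\sim\gamma$ from $Z^\circ$ by a maximal coupling. When $Y\in T$ and $Z=Z^\circ$, the loss is at most $-\log P_Y(X)+6\delta m-\log u_{c_Y}(Z^\circ)$. The complementary event has probability $o(1)$, and on it the loss is at most $\log(2|\mathcal X|)=O(m)$. Thus $\Delta\le6\delta m+o(m)$. ∎

## B Proof of Theorem 2

Run an Ornstein–Uhlenbeck process $(Z_t)$ from $Z_0=Z$ with independent driving noise. Given $Z$, the law of $Z_t$ is $\mathcal N(e^{-t}Z,(1-e^{-2t})I)$.

For a finite-valued variable $U$, let $f_t^U$ be the density of $Z_t$ given $U$, relative to $\gamma$. Define the score and Fisher information

$$
\xi_t^U=\nabla\log f_t^U(Z_t),\qquad J_U(t)=\mathbb E\|\xi^U_t\|^2 .
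$$

We use three standard identities (see Bakry et al., 2014). If $s>t$ and the noise after time $t$ is independent of $(U,U',Z_t)$, then

$$
\xi_s^U=\mathbb E[\xi_s^{U,U'}\mid U,Z_s],\tag{2}
$$

$$
\xi_s^U=e^{-(s-t)}\,\mathbb E[\xi_t^U\mid U,Z_s],\tag{3}
$$

$$
\mathbb E\,\mathrm{KL}(P_{Z_t|U}\|\gamma)-\mathbb E\,\mathrm{KL}(P_{Z_s|U}\|\gamma)=\int_t^sJ_U(r)\,dr .\tag{4}
$$

The first follows by differentiating a mixture. The second is the commutation of the gradient with the semigroup, and we use it only for $t>0$ and $U\in\{X,Y\}$. The third is de Bruijn's identity.

Let $\nu_z=\mathcal N(e^{-t}z,(1-e^{-2t})I)$, which is the law of $Z_0$ given $Z_t=z$ in the stationary process. For $U\in\{X,Y\}$, identity (4) and the chain rule give

$$
F_U(t):=\int_0^tJ_U(r)\,dr=\mathbb E\,\mathrm{KL}(P_{Z|U,Z_t}\|\nu_{Z_t})
=I(U;Z|Z_t)+\mathrm{KL}(P_Z\|\gamma)-\mathrm{KL}(P_{Z_t}\|\gamma).
$$

By (3), $J_U$ is nonincreasing. Hence

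$$
tJ_U(t)\le F_U(t),\qquad I(U;Z|Z_t)\le F_U(t)\le I(U;Z|Z_t)+\Delta.\tag{5}
$$

**Lemma 1.** *We have $F_X(t)\le(L\sqrt t+\sqrt\Delta)^2$ and $I(X;Y|Z_t)\le F_X(t)+\Delta$.*

*Proof.* Let $Q$ be the law under which $Z\sim\gamma$ and $X\sim G(\cdot|Z)$. Then

$$
\Delta=I(X;Y|Z)+\mathrm{KL}(P_{XZ}\|Q_{XZ}).
$$

The second claim follows from (5) and $I(X;Y|Z_t)=I(X;Y|Z)+I(X;Z|Z_t)$.

For the first claim, let $\psi(\beta)=\log\int G(X|z)^\beta\,\nu_{Z_t}(dz)$. The conditional law $Q_{Z|X,Z_t}$ is proportional to $G(X|\cdot)\,\nu_{Z_t}$. By the chain rule, $\mathbb E\,\mathrm{KL}(P_{Z|X,Z_t}\|Q_{Z|X,Z_t})\le\Delta$. Therefore

$$
F_X(t)\le\Delta+\mathbb E[\log G(X|Z)-\psi(1)].
$$

For $\beta>1$, the variational formula for KL gives $\beta\,\mathbb E\log G(X|Z)\le F_X(t)+\mathbb E\psi(\beta)$. The Gaussian log-Sobolev inequality for $\nu_{Z_t}$ gives $(\psi(\beta)/\beta)'\le tL^2$, as in Herbst's argument. Combining these,

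$$
F_X(t)\le\Delta+F_X(t)/\beta+(\beta-1)tL^2 .
$$

So $F_X(t)\le\frac{\beta}{\beta-1}\Delta+\beta tL^2$, and optimizing over $\beta$ proves the claim. ∎

The next lemma is a form of the information inequality used in posterior convergence (Zhang, 2006).

**Lemma 2.** *Let $X\to Y\to V$ be Markov, and let $Y'$ be a conditionally independent copy of $Y$ given $(X,V)$. Then $\mathbb ED(Y,Y')\le I(X;Y|V)$. Consequently $g(\epsilon)\le\epsilon+h(\epsilon)$.*

*Proof.* Given $V$, let $\mu$ and $M$ be the laws of $Y$ and $X$. The triple $(Y,Y',X)$ has conditional law $\mu(y)\mu(y')P_y(x)P_{y'}(x)/M(x)$. Hence

$$
\mathbb E\,\frac{M(X)\,e^{D(Y,Y')}}{\sqrt{P_Y(X)P_{Y'}(X)}}\le1 .
$$

Jensen's inequality gives the first claim. For the second, write $H(Y|V)=I(X;Y|V)+H(Y|X,V)$, and note that $H(Y|X,V)\le H(Y|Y')=H(Y'|Y)$. ∎

We now transfer the Fisher information bound from $X$ to $Y$. This is the central step.

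**Lemma 3.** *Let $0<t<t_1$, and let $Y'$ be a conditionally independent copy of $Y$ given $(X,Z_t)$. For some $s\in(t,t_1]$,*

$$
J_Y(s)\le J_X(t)+4\sqrt{\frac{J_Y(t)\,H(Y'|Y)}{t_1-t}} .
$$

*Proof.* Draw $Y'$ independently of the noise after time $t$. Exchanging $Y$ and $Y'$ then preserves the joint law of $(X,Y,Y',(Z_s)_{s\ge t})$. By (2) and (4),

$$
\int_t^{t_1}\mathbb E\|\xi_s^{Y,Y'}-\xi_s^Y\|^2ds=\int_t^{t_1}\big(J_{Y,Y'}(s)-J_Y(s)\big)ds\le I(Y';Z_t|Y)\le H(Y'|Y).
$$

The same bound holds with $\xi_s^{Y'}$ in place of $\xi_s^Y$. So for some $s\in(t,t_1]$,

$$
\mathbb E\|\xi_s^Y-\xi_s^{Y'}\|^2\le\frac{4H(Y'|Y)}{t_1-t}.\tag{6}
$$

The Markov chain $X\to Y\to Z_t$ gives $\xi_t^{X,Y}=\xi_t^Y$. Moreover, $Y$ is independent of $(Y',Z_s)$ given $(X,Z_t)$. Thus (2) yields

$$
\mathbb E[\xi_t^Y\mid X,Z_t,Y',Z_s]=\xi_t^X .
$$

Using (3) and then this identity,

$$
J_Y(s)\le\mathbb E\langle\xi_t^Y,\xi_s^Y\rangle
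=\mathbb E\langle\xi_t^X,\xi_s^{Y'}\rangle+\mathbb E\langle\xi_t^Y,\xi_s^Y-\xi_s^{Y'}\rangle .
$$

The first term on the right is at most $\frac12J_X(t)+\frac12J_Y(s)$. Bound the second by Cauchy–Schwarz and (6), and rearrange. ∎

*Proof of Theorem 2.* Put $\Lambda^2=L^2+m$, $t=\epsilon m/(5\Lambda^2)$ and $t_1=\tau m/(5\Lambda^2)$. The hypothesis reads $\Delta\le\kappa^2t\Lambda^2$. Lemma 1 gives

$$
I(X;Y|Z_r)\le5r\Lambda^2\qquad\text{for all }r\ge t.\tag{7}
$$

In particular $H(Y|Z_t)\le g(\epsilon)m$, and Lemma 2 gives $H(Y'|Y)\le h(\epsilon)m$. From (5) and Lemma 1,

$$
J_X(t)\le(L+\kappa\Lambda)^2\le L^2+3\kappa\Lambda^2,\qquad
J_Y(t)\le\frac{g(\epsilon)m+\Delta}{t}\le5\Lambda^2\,\frac{g(\epsilon)+\epsilon}{\epsilon}.
$$

Since $t_1-t\ge\tau m/(10\Lambda^2)$, Lemma 3 supplies $s\in(t,t_1]$ with

$$
J:=J_Y(s)\le L^2+\theta\Lambda^2 .
$$

By (7), we also have $H(Y)\le I(Y;Z_s)+g(\tau)m$.

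It remains to bound $I(Y;Z_s)$. Write $\mathbb E\|Z_s\|^2=(1+u)d$. Integration by parts shows that the average Fisher information of $Z_s$ given $Y$, relative to Lebesgue measure, is $J+(1-u)d$.

Stam's (1959) inequality states that a density with Fisher information $\mathcal I$ has differential entropy at least $\frac d2\log(2\pi ed/\mathcal I)$. Apply it conditionally on $Y$, use Jensen's inequality, and bound the unconditional entropy by that of a Gaussian. This gives

$$
I(Y;Z_s)\le\frac d2\log\Big((1+u)\big(1-u+\tfrac Jd\big)\Big)\le\frac d2\log\Big(1+(1+u)\frac Jd\Big).
$$

**Case 1: $u\le\kappa$.** The right side is at most $(1+\kappa)\frac d2\log(1+J/d)$.

**Case 2: $u>\kappa$.** The right side is at most $\frac d2\log(1+J/d)+\frac d2\log(1+u)$. The last term is at most $\kappa m$, because

$$
\Delta\ge\mathrm{KL}(P_{Z_s}\|\gamma)\ge\frac d2\big(u-\log(1+u)\big)\ge\frac\kappa4\cdot\frac d2\log(1+u).
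$$

In both cases, concavity of the logarithm gives

$$
I(Y;Z_s)\le(1+\kappa)\big[(1+\theta)\mathrm{Cap}+\theta m/2\big]+\kappa m\le\mathrm{Cap}+3\theta(\mathrm{Cap}+m).\qquad∎
$$

## C Proof of Theorem 3

If $\mathbb ED(Y,Y')\le\epsilon m$, then $Y$ and $Y'$ differ in at most $\epsilon m/a$ positions on average. Fano's inequality at each position, concavity and Lemma 2 give

$$
g(\epsilon),\ h(\epsilon)=O\big(\epsilon\log(2/\epsilon)\big)\qquad(0<\epsilon\le1),
$$

with constants depending only on $a$ and $|\mathcal W|$.

Suppose $\mathrm{Cap}\le H(Y)-\delta m$, so that $\mathrm{Cap}\le m\log|\mathcal W|$. Take $\kappa=c_0\delta$, $\tau=\kappa^{4/3}$ and $\epsilon=\kappa^4$ for a small constant $c_0$. Then $\theta$ and $g(\tau)$ are $O(\kappa)$. If $\Delta\le\kappa^6m/5$, Theorem 2 gives $\delta=O(c_0\delta)$, which is false for small $c_0$. This proves the first statement.

**(a)** The sequence $S=(S(Y_i))_i$ is sufficient for $X$. Encoders of $S$ and of $Y$ therefore realize the same joint laws of $(X,Z)$, and $H(X|S)=H(X|Y)$. Replace $Y$ by $S$. The posteriors are products, so $D$ is additive over positions, and distinct symbols are at positive distance. The first statement gives necessity. Theorem 1 and the law of large numbers give sufficiency.

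**(b)** Let $E_y$ be the event that $X$ agrees with the visible words of $y$. Then $P_y$ is the law of $X$ given $E_y$, so

$$
e^{-2D(y,y')}=\mathbb P(E_{y'}|E_y)\,\mathbb P(E_y|E_{y'}).
$$

If $y$ and $y'$ show different words at some position, this is zero. Otherwise each differing position is visible in exactly one of them, and by the chain rule it contributes a factor of at most $1-b$. The first statement thus applies with $a=-\frac12\log(1-b)$.

The masked process is stationary and ergodic. The Shannon–McMillan theorem therefore supplies the hypothesis of Theorem 1. ∎

## D Proof of Theorem 4

We may assume that $\pi$ has full support on a vocabulary $\mathcal V$ with at least two words. Write $\bar p=1-p$. Constants $c,C>0$ depend only on $\pi$ and $p$, and may change from line to line.

The length of $Y$ is binomial and its words are i.i.d. Hence $H(Y)/m\to\bar pH(\pi)$, and $-\frac1m\log P(Y)$ has the same limit in probability. Sufficiency follows from Theorem 1. For necessity we will show that, as $\epsilon\to0$,

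$$
\limsup_m g(\epsilon)\le\epsilon^{1-o(1)},\qquad\limsup_m h(\epsilon)\le\epsilon^{1/3-o(1)}.\tag{8}
$$

Necessity then follows from Theorem 2 by letting $m\to\infty$, then $\epsilon\to0$, and finally $\kappa,\tau\to0$.

### D.1 Decoding One Block

Let $y_1,y_2,\dots$ be i.i.d. from $\pi$. A *trace* of $y$ is formed position by position. Independently at each position, output the next unused word of $y$ with probability $\bar p$, and otherwise output a fresh word from $\pi$. Let $A_j$ count the words of $y$ used in the first $j$ positions.

We use three published estimates.

- **Hanson–Wright** (Rudelson & Vershynin, 2013). Consider a quadratic form in independent, centered, uniformly bounded variables, whose matrix has norm at most $1$ and rank at most $n$. For fixed $a>0$, it deviates from its mean by $an$ or more with probability at most $2e^{-c_an}$.
- **Small deviations** (Mogulskii, 1974). A centered random walk with a fixed bounded step law stays in $[-a\lambda,a\lambda]$ for $\lambda^4$ steps with probability at least $e^{-C_a\lambda^2}$, for fixed $a>0$ and large $\lambda$.
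- **Power series** (Borwein et al., 1999, Theorem 5.1). There are absolute constants $c_1,c_2>0$ with the following property. If $f$ is analytic on the unit disk with $|f(w)|\le1/(1-|w|)$, then $\sup_{[1-\eta,1)}|f|\ge|f(0)|^{c_1/\eta}e^{-c_2/\eta}$ for $0<\eta\le1$.

**Lemma 4.** *For large $B$, there is $k=\exp(O(\log^{2/3}B))$ such that $y_1,\dots,y_B$ can be recovered with probability at least $1-1/B$ from $k$ independent traces, each stopped when it outputs $y_B$.*

*Proof.* Let $\lambda=\lceil C_0\log^{1/3}B\rceil$ for a large constant $C_0$, and let $\ell=\lambda^4$. A trace is a concatenation of independent pieces, one for each word of $y$. The decoder can therefore simulate a random prefix and suffix together with their pieces. So we may assume that the traces are infinite, the first $3\ell$ words are known, and the next $B$ words are sought. The simulation's randomness can be fixed at the end.

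We recover $y_i$ given $y_{<i}$. Put $o=i-3\ell\in[1,B]$, and fix an injective $\chi:\mathcal V\to\mathbb R$ with mean $0$ and variance $1$ under $\pi$.

*Alignment.* For a trace $x$ and $\ell\le j\le B^2$, define

$$
T_j=\frac1\lambda\sum_{b=1}^{\lambda^3}\Big(\sum_{(b-1)\lambda<l\le b\lambda}\chi(x_{j-\ell+l})\Big)\Big(\sum_{\bar p(b-1)\lambda<l\le\bar pb\lambda}\chi(y_{o+l})\Big).
$$

Let $j^*$ be the first $j$ with $T_j\ge\bar p\lambda^3/4$, or $\infty$ if there is none.

Given the pattern $A=(A_j)$, the statistic $T_j$ is a quadratic form in the $\chi$-values of the words of $y$ and the fresh words. The blocks within each factor are disjoint and have size at most $\lambda$. The form therefore has norm at most $1$ and rank at most $\lambda^3$.

Let $\mathcal F$ be the event that $|T_j-\mathbb E[T_j|A]|\ge\bar p\lambda^3/4$ for some $j$. For large $C_0$, we have $\mathbb P(\mathcal F)\le2B^2e^{-c\lambda^3}\le B^{-8}$. Call $y$ *regular* if $\mathbb P(\mathcal F|y)\le B^{-4}$. This holds with probability at least $1-B^{-4}$.

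If $A_j\le o$ or $A_j\ge i$, the two factors in $T_j$ share no word, so $\mathbb E[T_j|A]=0$. Outside $\mathcal F$, a finite $j^*$ therefore satisfies $o<A_{j^*}<i$.

Next let $j_0$ be the first position with $A_{j_0}=o$. Consider the event that $j_0\le2B/\bar p$ and

$$
|A_{j_0+l}-o-\bar pl|\le\bar p\lambda/8\qquad\text{for all }l\le\ell .
$$

It is independent of $y$ and has probability at least $e^{-C\lambda^2}$. On this event, each pair of blocks in $T_{j_0+\ell}$ shares at least $\bar p\lambda/2$ words. Then $\mathbb E[T_{j_0+\ell}|A]\ge\bar p\lambda^3/2$, so $j^*<\infty$ outside $\mathcal F$.

Write $\alpha_y(a)=\mathbb P(j^*<\infty,\ A_{j^*}=a\mid y)$. Since $\lambda^2=o(\log B)$, every regular $y$ satisfies

$$
\sum_{o<a<i}\alpha_y(a)\ge e^{-C\lambda^2},\qquad\sum_{a\ge i}\alpha_y(a)\le B^{-4}.\tag{9}
$$

For $a<i$, the value $\alpha_y(a)$ depends only on $y_{<i}$.

*Reading the next word.* Let $M_y(l)=\mathbb E[\mathbf 1\{j^*<\infty\}\chi(x_{j^*+l})\mid y]$. After $j^*$, the waiting times between words of $y$ are independent and geometric, and fresh words have mean zero. So for $v\in(0,1)$ and $w=\bar pv/(1-pv)$,

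$$
\sum_{l\ge1}M_y(l)v^l=\sum_a\alpha_y(a)\sum_{r\ge1}\chi(y_{a+r})w^r .
$$

Suppose $y$ and $y'$ are regular and first differ at position $i$. The difference of their series is

$$
f(w)\sum_{a<i}\alpha_y(a)w^{i-a}+O\Big(\frac{B^{-4}}{1-w}\Big),\qquad f(w)=\sum_{r\ge0}\big(\chi(y_{i+r})-\chi(y'_{i+r})\big)w^r .
$$

The coefficients of $f$ are bounded, and $|f(0)|\ge c$. Set $\eta=\lambda^{-2}$ and apply the power series estimate to a constant multiple of $f((1-\eta)\,\cdot)$. It gives $w\in[(1-\eta)^2,1-\eta]$ with $|f(w)|\ge e^{-C\lambda^2}$.

At this point $w^{3\ell}\ge e^{-C\lambda^2}$. By (9), the two series differ by at least $e^{-C\lambda^2}$. Also $1-v\ge\bar p\eta$, so the terms with $l>B$ are negligible. Consequently, for $\mu=e^{-C\lambda^2}$,

$$
\max_{l\le B}|M_y(l)-M_{y'}(l)|\ge3\mu .
$$

Take $k=\lceil C\mu^{-2}\log B\rceil$ traces. By Hoeffding's inequality, with probability at least $1-B^{-3}$, the empirical means estimate every $M_y(l)$ with $l\le B$ to within $\mu$. Output the $i$th word of any regular sequence that has the known prefix and fits these estimates to within $\mu$. This is correct except with probability $B^{-4}+B^{-3}$. A union bound over $i$ finishes the proof. ∎

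### D.2 Decoding a Short List

Fix a large $B$ and the corresponding $k=B^{o(1)}$. Let $W=(X^1,\dots,X^k)$ consist of conditionally independent samples from $P_Y$.

A sample from $P_y$ places $y$ on a uniformly random set of positions and fills the rest from $\pi$. Given $|Y|=n$, the pair $(Y,W)$ therefore follows the trace model conditioned on $A_m=n$ in all $k$ traces. For $|n-\bar pm|\le m^{2/3}$, the conditioning event has probability $e^{-o(m)}$.

In the unconditioned model, divide $y_1,\dots,y_n$ into blocks of length $B$, and apply Lemma 4 to the true pieces of the traces. The at most $m/B$ full blocks fail independently, each with probability at most $1/B$. By a Chernoff bound, more than $3m/B^2$ of them fail with probability at most $e^{-m/B^2}$.

Define a list $\mathcal L(W)$ by trying every possibility in the following procedure. Choose $n\le m$ and $\lfloor n/B\rfloor$ cut points in each $X^j$. Decode the blocks, overwrite at most $3m/B^2$ of them, and append fewer than $B$ words. For large $m$,

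$$
|\mathcal L(W)|\le(m+1)(eB)^{km/B}\,2^{m/B}\,|\mathcal V|^{3m/B+B}\le e^{\omega m},\qquad\omega=\frac{Ck\log B}{B}=B^{-1+o(1)}.
$$

For the lengths above, $\mathbb P(Y\notin\mathcal L(W)\mid|Y|=n)\le e^{-m/B^2+o(m)}$. Call $y$ *good* if

$$
P_y^{\otimes k}\big(y\notin\mathcal L(W)\big)\le e^{-m/(2B^2)} .
$$

By Markov's inequality, $Y$ is good with probability $1-o(1)$.

### D.3 Bounding $g$ and $h$

Let $V$ be as in the definition of $g$, and draw $W$ independently of $V$ given $Y$. Conditional independence and Fano's inequality give

$$
H(Y|V)\le I(Y;W|V)+H(Y|W)\le k\epsilon m+\omega m+o(m).
$$

Taking $B=\lceil1/\epsilon\rceil$ proves the first bound in (8).

For the second, let $\mathcal N(y)$ be the set of good $y'$ with $kD(y,y')\le m/(8B^2)$. Split the Bhattacharyya sum for $P_y^{\otimes k}$ and $P_{y'}^{\otimes k}$ according to whether $y'\in\mathcal L(W)$. For $y'\in\mathcal N(y)$, Cauchy–Schwarz gives

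$$
e^{-m/(8B^2)}\le e^{-kD(y,y')}\le\sqrt{P_y^{\otimes k}\big(y'\in\mathcal L(W)\big)}+e^{-m/(4B^2)} .
$$

For large $m$, each such $y'$ thus belongs to the list with $P_y^{\otimes k}$-probability at least $\frac14e^{-m/(4B^2)}$. Summing over $y'$ yields

$$
|\mathcal N(y)|\le4e^{\omega m+m/(4B^2)}.
$$

If $Y'$ has the law of $Y$ and $\mathbb ED(Y,Y')\le\epsilon m$, then $\mathbb P(Y'\notin\mathcal N(Y))\le8kB^2\epsilon+o(1)$. Fano's inequality now gives

$$
\limsup_mh(\epsilon)\le\omega+\frac1{4B^2}+8kB^2\epsilon\log|\mathcal V| .
$$

Taking $B=\lceil\epsilon^{-1/3}\rceil$ proves the second bound in (8), and with it the theorem. ∎
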